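# Pinning control of networks: when does the quotient controllable block decide stability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability problem of a pinned network splits into quotient and redundant blocks, each controllable or uncontrollable. Panahi, Lodi, Storace and Sorrentino observed numerically that the quotient controllable block often decides stability by itself. We ask for which node dynamics this holds on every network. Suppose that the nodes are coupled equally in all variables, that the target is an equilibrium or a periodic orbit with a simple leading mode, and that the variational equations of a pinned and a non-pinned node are jointly irreducible. We prove that the quotient controllable block carries the maximum Lyapunov exponent for every network and coupling strength if and only if these two equations preserve a common field of convex cones. If there is no such field, and pinning stabilizes an otherwise unstable isolated node, then some unweighted network has a stable quotient and an unstable redundant block. The criterion extends to hyperbolic sets with one unstable direction, dense periodic orbits and irreducible trajectories. For equilibria we also obtain partial results under unequal coupling, including a counterexample with Rössler nodes.

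> Pinning control steers a network onto a target trajectory by acting on some of its nodes. It would be convenient to test stability only on the smaller network obtained by merging equivalent nodes. For equal coupling in all variables, and nondegenerate steady or periodic targets, we show that the validity of this shortcut is settled by an experiment on a single node. Displace the node along its leading mode and switch the controller on and off. The merged network always gives the correct growth rate exactly when no switching schedule can reverse or rotate that mode.

## I. Introduction

When the input-to-node coupling of a pinned network is of the same type as the node-to-node coupling, stability is described by a master stability function [1, 2]. When the two couplings differ, the problem can still be reduced by simultaneous block diagonalization [3, 4]. Panahi *et al.* [5] carried out this reduction and sorted the blocks into four types. In all the large networks they tested, stability was decided by the quotient controllable (qc) block.

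Here we ask when that observation is guaranteed by the node dynamics, whatever the network and the pinned nodes. Our main result, Theorem 2, is a necessary and sufficient condition for equal coupling in all variables and for simple, irreducible targets, as defined in Sec. II. The condition is that a pinned and a non-pinned node preserve a common cone field.

Sufficiency is a standard Perron–Frobenius argument. Related statements are known for symmetric monotone systems [6] and diffusively coupled linear systems [7], and invariant cone fields are the subject of differential positivity [8]. Our contribution is the converse. The closest result we know is that of Protasov [9], who characterized irreducible families of constant matrices with a common invariant cone by comparing the growth of the averaged products with that of their averaged norms. That criterion involves neither networks nor time-dependent targets. In our construction, an undirected network probes a product of transition matrices only together with its reverse, and only on average over the phase of the target. We recover pointwise positivity from these averages.

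Section II sets up the problem and Sec. III proves sufficiency. Section IV constructs networks in which a redundant block dominates. Section V proves the criterion, and Sec. VI treats planar, symmetric and Rössler nodes. Section VII concludes.

## II. Problem definition: dominance of the quotient controllable block

We consider the model of Ref. [5] with linear node-to-node coupling,

$$
\dot x_i=F(x_i)+\sigma\sum_{j=1}^N L_{ij}\Gamma x_j+\gamma r_i\,[H(x^*(t))-H(x_i)],\qquad x_i\in\mathbb R^m. \tag{1}
$$

The functions $F,H$ are $C^1$, the gain $\gamma>0$ is fixed, and the target $x^*(t)$, $t\in\mathbb R$, is a bounded solution of $\dot x=F(x)$. Equal coupling means $\Gamma=I$.

**Definition 1. Network.** A network consists of a connected, undirected, unweighted graph with Laplacian $L$ (adjacency matrix minus degree matrix), a coupling strength $\sigma>0$, and labels $r_i\in\{0,1\}$, not all zero. Node $i$ is pinned if $r_i=1$. We write $R=\operatorname{diag}(r_i)$.

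Set
$$J_0(t)=DF(x^*(t)),\qquad J_1(t)=J_0(t)-\gamma DH(x^*(t)).$$
For $r=0,1$, let $\Phi_r(t,s)$ be the transition matrix of $\dot\xi=J_r\xi$, and let $\Lambda_r=\limsup_{t\to\infty}t^{-1}\log\|\Phi_r(t,0)\|$ be its maximum Lyapunov exponent (MLE). For any matrix $M$ whose indices carry labels $r_i$, let $\Lambda[M]$ be the MLE of

$$
\dot\xi_i=J_{r_i}(t)\xi_i+\sum_jM_{ij}\Gamma\xi_j. \tag{2}
$$

Linearizing Eq. (1) gives Eq. (2) with $M=\sigma L$, and we put $\Lambda=\Lambda[\sigma L]$. Stable means that the MLE is negative.

**Definition 2. Quotient and qc blocks.** A partition of the nodes is equitable if no cluster mixes pinned and non-pinned nodes and the space of vectors constant on clusters is $L$-invariant. The intersection $\mathcal Q$ of all these spaces is the space of the coarsest equitable partition. Put $\mathcal Q_c=\sum_{k\ge0}L^kR\mathcal Q$. Both spaces are invariant under $L$ and $R$. The MLEs on $\mathcal Q\otimes\mathbb R^m$ and $\mathcal Q_c\otimes\mathbb R^m$ are denoted $\Lambda_q$ and $\Lambda_{qc}$. The blocks in $\mathcal Q^\perp$ are called redundant.

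Thus $\Lambda_{qc}\le\Lambda_q\le\Lambda$. If $\Lambda_q<\Lambda$, the MLE belongs to a redundant block.

For example, take a path of four nodes with the two inner nodes pinned, $\sigma=1$ and $\Gamma=I$. Identify $\mathbb R^2$ with $\mathbb C$, and let $J_0=0.9+i$ and $\gamma DH=1+4i$. The eigenvalues are $\zeta-0.1+i$, where $\zeta(\zeta+1+4i)=1$ in the quotient block and $\zeta(\zeta+3+4i)=1$ in the redundant block. This gives $\Lambda_q\approx-0.030$ and $\Lambda\approx0.027$.

**Definition 3. Simple target.** A real equation $\dot\xi=B(t)\xi$ is simple in either of two cases:

- $B$ is $T$-periodic, and the Floquet multiplier $\mu$ of largest modulus is unique and algebraically simple, hence real.
- $B$ is constant, and its eigenvalues of largest real part are one simple real eigenvalue $\lambda$ or one simple pair $\lambda,\bar\lambda$. We then fix a small $T>0$, so that $\mu=e^{\lambda T}$ is a simple multiplier.

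In both cases we choose solutions of $\dot u=Bu$ and $\dot v=-B^{\mathsf T}v$, real when $\mu$ is real, with
$$u(t+T)=\mu u(t),\qquad v(t+T)=\mu^{-1}v(t),\qquad v^{\mathsf T}u=1.$$
An equilibrium or periodic target is simple if $\dot\xi=J_0\xi$ is simple.

**Definition 4. Irreducible target.** An equilibrium is irreducible if $J_0$ and $J_1$ have no common invariant subspace $V\subset\mathbb C^m$ with $0<\dim V<m$. Any other target is irreducible if there is no family of subspaces $V(t)$ with $0<\dim V(t)<m$ and $\Phi_r(t,s)V(s)=V(t)$ for $r=0,1$ and all $s,t$.

**Definition 5. Schedule and response.** A schedule is a finite union $S$ of bounded time intervals. Let $\Phi_S$ be the transition matrix of a single node that follows $J_1$ during $S$ and $J_0$ otherwise. For a simple target, the response to $S\subset[a,b]$ is

$$
f(S)=v(b)^{\mathsf T}\Phi_S(b,a)u(a). \tag{3}
$$

The response is the factor by which the schedule multiplies the leading mode. It does not depend on $a,b$, and it satisfies $f(\emptyset)=1$ and $f(S+T)=f(S)$.

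## III. Stability analysis with an invariant cone field

**Definition 6. Invariant cone field.** This is a family of closed convex cones $K(t)\subset\mathbb R^m$ with nonempty interior such that $\Phi_r(t,s)K(s)\subset K(t)$ for $t\ge s$ and $r=0,1$. The cones must be uniformly pointed: for some constant $C$,

$$
|x|\le C|x+y|\quad\text{for all }t\text{ and all }x,y\in K(t). \tag{4}
$$

**Lemma 1.** *If $\Gamma=I$ and the target has an invariant cone field, then $\Lambda=\Lambda_{qc}$ on every network.*

*Proof.* The vector $\mathbf 1$ of ones lies in $\mathcal Q_c$, because $e^{tL}R\mathbf 1$ converges to a positive multiple of it. Write the linearized equations as
$$
\xi_i(t)=e^{\sigma L_{ii}t}\Phi_{r_i}(t,0)\xi_i(0)+\sigma\sum_{j\ne i}L_{ij}\int_0^te^{\sigma L_{ii}(t-s)}\Phi_{r_i}(t,s)\xi_j(s)\,ds .
$$
Picard iteration shows that their transition matrix $\Psi(t)$ maps $K(0)^N$ into $K(t)^N$.

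Choose $e$ such that the closed unit ball around $e$ lies in $K(0)$, and put $E=\mathbf 1\otimes e$. For $|X|\le1$, the two vectors $\Psi(t)(E\pm X)$ lie in $K(t)^N$ and add up to $2\Psi(t)E$. Equation (4) gives $|\Psi(t)X|\le2C|\Psi(t)E|$. Since $E\in\mathcal Q_c\otimes\mathbb R^m$, we obtain $\Lambda\le\Lambda_{qc}$. ∎

## IV. Networks in which a redundant block dominates

In this section the target is an equilibrium or a periodic orbit. Then $T\Lambda[M]$ is the logarithm of the spectral radius of a monodromy matrix, so it is continuous in $M$.

### A. From signed matrices to networks

We use the familiar correspondence between signed graphs and double covers [10].

**Lemma 2.** *Let $M^+$ be a symmetric matrix with nonnegative off-diagonal entries, a connected graph, at least one pinned index, and a positive null vector $\phi$. Obtain $M^-$ by changing the sign of one edge that lies on a cycle. For every $\eta>0$ and every sufficiently small $\sigma$, there is a network with*
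$$\Lambda_q<\Lambda[M^+]+\eta,\qquad \Lambda>\Lambda[M^-]-\eta.$$

*Proof.* Choose positive integers $n_i$ with $\sqrt{n_j/n_i}$ close to $\phi_j/\phi_i$. For $i\neq j$ put
$$d_{ij}=\big\lceil M^+_{ij}/(\sigma\sqrt{n_in_j})\big\rceil,\qquad D=\max d_{ij}.$$
The nodes are the tuples $(i,s,a,x)$ with $s=\pm1$, $a\in\mathbb Z_D$ and $1\le x\le n_i$. Such a node has label $r_i$. For $i\ne j$, join $(i,s,a,x)$ to $(j,s',b,y)$ when $ss'M^-_{ij}>0$ and $a+b\in\{1,\dots,d_{ij}\}$ modulo $D$.

For small $\sigma$, every nonzero $d_{ij}$ is at least 2. The bipartite graph between two adjacent classes $(i,s)$ and $(j,s')$ is then connected. The classes form a double cover of the graph of $M^+$, which is connected because the negative edge lies on a cycle. Hence the network is connected.

Each node with first index $i$ has $d_{ij}n_j$ neighbors with first index $j$. The partition by first index is therefore equitable. On vectors with entries $w_i/\sqrt{n_i}$, the matrix $\sigma L$ acts by
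$$
w_i\mapsto\sum_{j\ne i}\sigma d_{ij}\sqrt{n_in_j}\,\Big(w_j-\sqrt{n_j/n_i}\;w_i\Big).
$$
Since $M^+\phi=0$, this matrix is as close to $M^+$ as we wish. These vectors include $\mathcal Q$, which gives the first inequality. On vectors with entries $sw_i/\sqrt{n_i}$, the same calculation gives a matrix close to $M^-$, and hence the second inequality. ∎

### B. Twisted rings

**Definition 7. Ring.** A ring has nodes $0,\dots,n$, with $n\ge2$, labels $r_j$ with $r_0=0$, and real leak rates $k_j$. Put $B_j=J_{r_j}-k_j\Gamma$. We require that $\dot\xi=B_0\xi$ is simple with MLE zero and that $\dot\xi=B_j\xi$ is stable for $j\ge1$.

Let $u,v$ be the solutions associated with $B_0$. Put $y_0=u$, and let $y_j$ be the unique solution of
$$\dot y_j=B_jy_j+\Gamma y_{j-1}$$
that is bounded on $\mathbb R$. Define
$$
\alpha=\frac1T\int_0^Tv^{\mathsf T}\Gamma y_n\,dt,\qquad \chi=\frac1T\int_0^Tv^{\mathsf T}\Gamma u\,dt .
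$$
Define $\alpha'$ as $\alpha$ with the nodes $1,\dots,n$ in reverse order. The ring is *negative* if $\operatorname{Re}(\alpha+\alpha')<0$.

The symmetric ring matrices $M^\pm$ have diagonal entries $-k_j$, weight $\epsilon>0$ on the edges $\{j-1,j\}$, $1\le j\le n$, and weight $\pm\epsilon$ on the edge $\{n,0\}$.

**Lemma 3.** *As $\epsilon\to0$,*

$$
\Lambda[M^+]-\Lambda[M^-]=2\epsilon^{n+1}\operatorname{Re}(\alpha+\alpha')+O(\epsilon^{n+2}). \tag{5}
$$

*Proof.* Give independent weights $p_j$ to the arcs $j\to j+1$ and $q_j$ to the arcs $j+1\to j$, with indices modulo $n+1$. The simple multiplier $\mu$ continues to a multiplier $\mu e^{Tz}$, where $z$ is analytic in the weights and vanishes when they do. For small real weights, the MLE is $\operatorname{Re}z$.

Rescaling the state of one node leaves the multipliers unchanged. Thus, in each monomial $\prod p_j^{a_j}q_j^{b_j}$ of the Taylor series of $z$, as many arcs enter each node as leave it. Equivalently, $a_j-b_j=\ell$ is independent of $j$. Changing the sign of one edge multiplies the monomial by $(-1)^\ell$. A monomial with odd $\ell$ has degree at least $n+1$, with equality only for $\prod p_j$ and $\prod q_j$.

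To find the coefficient of $\prod p_j$, set $q_j=0$ and $p_j=\epsilon$. Write the Floquet solution as $e^{zt}w(t)$, with $w(t+T)=\mu w(t)$ and $w_0\to u$ as $\epsilon\to0$. Then
$$\dot w_j=(B_j-z)w_j+\epsilon\Gamma w_{j-1},$$
so $w_j=\epsilon^j(y_j+o(1))$ for $1\le j\le n$. The periodic function $v^{\mathsf T}w_0$ has derivative $-zv^{\mathsf T}w_0+\epsilon v^{\mathsf T}\Gamma w_n$. Averaging over a period gives $z=\epsilon^{n+1}(\alpha+o(1))$. In the same way, the coefficient of $\prod q_j$ is $\alpha'$. ∎

**Lemma 4.** *Suppose that a negative ring exists. For every sufficiently small $\sigma$:*

*(a) If $\Gamma=I$, some network has $\Lambda_q<\Lambda$.*

*(b) If $\Lambda_1<0$, all $k_j>0$ and $\operatorname{Re}\chi>0$, some network has $\Lambda_q<0<\Lambda$.*

*Proof.* (a) The ring contains a pinned node, since otherwise $\alpha=\alpha'=\prod_{j\ge1}(k_j-k_0)^{-1}>0$. Fix $\epsilon$ with $\Lambda[M^+]<\Lambda[M^-]$, and subtract the largest eigenvalue of $M^+$ from both diagonals. This changes both exponents by the same amount. By the Perron–Frobenius theorem, $M^+$ now has a positive null vector, so Lemma 2 applies.

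(b) Replace $k_0$ by $k_0+\tau$. The function $z$ of Lemma 3 is jointly analytic in $\tau$ and the weights, and it equals $-\chi\tau+O(\tau^2)$ at zero weights. Hence, for a small $\tau_0>0$ and all sufficiently small $\epsilon$, we have $\Lambda[M^+]<\Lambda[M^-]$ throughout $|\tau|\le\tau_0$, while the sum of these exponents has opposite signs at $\pm\tau_0$. At a zero of the sum,
$$\Lambda[M^+]<0<\Lambda[M^-].$$

Since the leak rates are positive and $\tau_0,\epsilon$ are small, $M^+\phi=-\kappa\phi$ for some $\kappa>0$ and some positive vector $\phi$. Add one pinned index by setting
$$
\widehat M^\pm=\begin{pmatrix}M^\pm&\delta\kappa\phi\\ \delta\kappa\phi^{\mathsf T}&-\delta^2\kappa|\phi|^2\end{pmatrix},\qquad\delta>0.
$$
The matrix $\widehat M^+$ has the positive null vector $(\delta\phi,1)$. As $\delta\to0$, $\Lambda[\widehat M^\pm]$ tends to $\max(\Lambda[M^\pm],\Lambda_1)$. Apply Lemma 2 to $\widehat M^\pm$ with $\delta$ small. ∎

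### C. From schedules to rings

The following lemma is the main step.

**Lemma 5.** *Let $\Gamma=I$ and let the target be simple. If $f(S)\notin[0,\infty)$ for some schedule, there is a negative ring with $k_0=\Lambda_0$ and $k_1=\dots=k_n>\Lambda_0$.*

*Proof.* Subtracting $\Lambda_0I$ from $J_0$ and $J_1$ does not change $f$, so we may assume $\Lambda_0=0$. Suppose that no ring of the stated form is negative. We show that every response is nonnegative.

Let $\mathcal O$ be the group of maps $t\mapsto\pm t+\theta$, with $\theta$ taken modulo $T$. It is compact, and all integrals over it use normalized Haar measure. Each schedule defines a continuous function $f_S(g)=f(gS)$ on $\mathcal O$.

*Step 1: $\operatorname{Re}\int f_S\ge0$ for every $S$.* Take $k_1=\dots=k_n=k$ large. Then
$$y_j(t)=\int_0^\infty e^{-ks}\,\Phi_{r_j}(t,t-s)\,y_{j-1}(t-s)\,ds .$$
Iterating this formula gives

$$
k^n(\alpha+\alpha')=2\,\mathbb E\int_{\mathcal O}f_{S^*}. \tag{6}
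$$

Here $S^*$ is a random schedule built from $n$ consecutive intervals with independent exponential lengths of mean $1/k$. The $j$th interval belongs to $S^*$ when $r_j=1$.

We now use Erlang's method of stages. Given $S$, represent each of its intervals of length $\tau$ by $\lceil k\tau\rceil$ pinned nodes, and each gap of length $\tau$ by $\lceil k\tau\rceil$ non-pinned nodes. As $k\to\infty$, the resulting random lengths converge in probability to those of $S$.

If $\ell$ is the total random length, then $|f_{S^*}|\le Ce^{C\ell}$ for a fixed $C$. Moreover, $\mathbb E e^{2C\ell}=(1-2C/k)^{-n}$ stays bounded. By uniform integrability, the right side of Eq. (6) tends to $2\int f_S$. This proves Step 1.

*Step 2: products.* Let $\mathcal C$ be the convex cone generated by the functions $f_S$, closed in the uniform norm. It contains the constant 1, and $\operatorname{Re}\int\varphi\ge0$ for every $\varphi\in\mathcal C$. It is invariant under right translations, because $f_S(gh)=f_{hS}(g)$. We claim that it is also closed under multiplication.

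Given $S,S'$, put $S_j=S\cup(S'+jT)$. Represent each $g$ with $0\le\theta\le T$, and choose a multiple $a$ of $T$ such that all the sets $gS,gS'$ lie in $[-a,a]$. If $g$ preserves orientation and $jT>2a$, periodicity gives
$$
f(gS_j)=v(a)^{\mathsf T}\Phi_{gS'}(a,-a)\,\big[\mu^{-j}\Phi_0(jT-a,a)\big]\,\Phi_{gS}(a,-a)u(-a).
$$
By simplicity, the Cesàro means over $j$ of the bracket converge to $u(-a)v(a)^{\mathsf T}$. If $g$ reverses orientation, the same formula holds with $S$ and $S'$ exchanged. Thus the Cesàro means of $f_{S_j}$ converge uniformly to $f_Sf_{S'}$, which proves the claim.

*Step 3: real $\mu$.* Put $\varphi=f_S$, a real function. For continuous $\psi\ge0$, the function
$$\varphi_\psi(g)=\int\varphi(gh)\psi(h)\,dh$$
belongs to $\mathcal C$. By Step 2 and the exponential series, so does $\varphi e^{\varphi_\psi}$. Therefore

$$
\int\varphi\,e^{\varphi_\psi}\ge0. \tag{7}
$$

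Adding a constant to $\psi$ only adds a constant to $\varphi_\psi$. Hence Eq. (7) holds for every real continuous $\psi$, whatever its sign. Taking $\psi$ to be $-\beta$ times an approximate identity, we obtain
$$\int\varphi\,e^{-\beta\varphi}\ge0\qquad\text{for all }\beta>0.$$
If $\varphi$ were negative anywhere, this integral would tend to $-\infty$ as $\beta\to\infty$. Thus $f(S)\ge0$.

*Step 4: non-real $\mu$.* Now the target is an equilibrium, so $f$ is invariant under all time shifts. The function $f_S$ takes the values $a=f(S)$ and $b=f(-S)$, each on half of $\mathcal O$. The constant $ab=f_Sf_{-S}$ and all its powers lie in $\mathcal C$, which forces $ab\ge0$.

If $a=|a|e^{i\theta}\ne0$, it follows that $b=|b|e^{-i\theta}$. Since $f_S^{\,j}\in\mathcal C$, we have $(|a|^j+|b|^j)\cos j\theta\ge0$ for all $j\ge1$. Hence $e^{i\theta}=1$. ∎

**Theorem 1.** *Let $\Gamma=I$, let the target be simple, and suppose that $f(S)\notin[0,\infty)$ for some schedule. For every sufficiently small $\sigma$, some network has $\Lambda_q<\Lambda$. If $\Lambda_1<0<\Lambda_0$, it can be chosen with $\Lambda_q<0<\Lambda$.*

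*Proof.* Combine Lemmas 4 and 5, noting that $\chi=1$. ∎

## V. The cone criterion

### A. Equilibria and periodic orbits

**Lemma 6.** *If a simple, irreducible target has $f(S)\ge0$ for all $S$, then $\mu$ is real and there is an invariant cone field. For an equilibrium, the field can be taken constant.*

*Proof.* Suppose first that the target is an equilibrium with non-real leading eigenvalue $\lambda$. Let $V$ be the real span of the vectors obtained from $u(0)$ by products of the matrices $e^{t(J_r-\lambda I)}$, $t\ge0$. Then $V+iV$ and $V\cap iV$ are complex subspaces invariant under $J_0$ and $J_1$. The first is nonzero. The functional $v(0)^{\mathsf T}$ is real on $V$, so it vanishes on the second.

Irreducibility now gives $\mathbb C^m=V\oplus iV$. In a real basis of $V$, the matrix of $J_0-\lambda I$ is real. Its trace $\operatorname{tr}J_0-m\lambda$ is not real, a contradiction. Thus $\mu$ is real.

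Let $K(t)$ be the closed convex cone generated by the vectors $\Phi_S(t,s)u(s)$, over all $S$ and $s\le t$. These cones are invariant by construction. Let $K^*(t)$ be the set of vectors $\Phi_S(s,t)^{\mathsf T}v(s)$ with $s\ge t$. The scalar product of such a vector with a generator of $K(t)$ is a response, so it is nonnegative.

Let $V(t)$ be the span of $K(t)$, and let $W(t)$ be the annihilator of $K^*(t)$. For $t\ge s$, both $\Phi_0(t,s)$ and $\Phi_1(t,s)$ map $V(s)$ into $V(t)$ and $W(s)$ into $W(t)$. The dimensions are nondecreasing and periodic, hence constant. For an equilibrium, $K$, $V$ and $W$ are themselves constant. Since $u\in V$ and $u\notin W$, irreducibility gives $V=\mathbb R^m$ and $W=0$.

Thus $K(t)$ has nonempty interior and $K^*(t)$ contains a basis $\ell_1,\dots,\ell_m$. For $x,y\in K(t)$ we have $0\le\ell_i^{\mathsf T}x\le\ell_i^{\mathsf T}(x+y)$, which gives Eq. (4) at time $t$. Shifting the schedules that produce this basis shows that $C$ can be chosen locally uniformly in $t$. Since $K(t+T)=\pm K(t)$, one constant works for all $t$. ∎

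**Theorem 2.** *Let $\Gamma=I$, and let the target be a simple, irreducible equilibrium or periodic orbit. The following are equivalent:*

*(i) $\Lambda=\Lambda_{qc}$ on every network.*

*(ii) $f(S)\ge0$ for every schedule.*

*(iii) The target has an invariant cone field.*

*If $\Lambda_1<0<\Lambda_0$, they are also equivalent to:*

*(iv) Every network with a stable qc block is stable.*

*Proof.* Theorem 1 shows that (i) implies (ii). Lemma 6 shows that (ii) implies (iii), and Lemma 1 that (iii) implies (i). Clearly (i) implies (iv). When $\Lambda_1<0<\Lambda_0$, Theorem 1 shows that (iv) implies (ii). ∎

**Remark 1.** By Lemma 6, conditions (i)–(iii) fail at every simple, irreducible equilibrium whose leading eigenvalues are non-real.

### B. Chaotic targets

**Theorem 3.** *Let $\Gamma=I$. Let $\Omega$ be a compact hyperbolic set of the flow of $F$, without equilibria, with one-dimensional unstable bundle and dense periodic orbits. Assume that every trajectory in $\Omega$ is irreducible. The following are equivalent:*

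*(a) $\Lambda=\Lambda_{qc}$ for every network and every periodic target in $\Omega$.*

*(b) $\Lambda=\Lambda_{qc}$ for every network and every target in $\Omega$.*

*(c) Every target in $\Omega$ has an invariant cone field.*

*Proof.* By Lemma 1, it suffices to show that (a) implies (c). Along a trajectory, let $u$ be a solution of $\dot u=J_0u$ spanning the unstable direction. Let $v$ be the adjoint solution that annihilates the center-stable space and satisfies $v^{\mathsf T}u=1$. For fixed $S$, Eq. (3) defines a continuous function of the initial point in $\Omega$. The periodic orbits are simple, so this function is nonnegative on them by Theorem 2. By density it is nonnegative everywhere.

Define $K,K^*,V,W$ as in Lemma 6. The dimension of $V$ is a lower semicontinuous function on $\Omega$, nondecreasing along trajectories. The set where it is minimal is compact and backward invariant, so it contains a full trajectory. Irreducibility of that trajectory forces the minimum to be $m$. The same argument in forward time, applied to the codimension of $W$, gives $W=0$. The constant in Eq. (4) is locally uniform on $\Omega$ as before, hence uniform by compactness. ∎

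## VI. Application to specific node dynamics

### A. Planar nodes

**Corollary 1.** *Let $m=2$ and $\Gamma=I$, and let the target be a simple, irreducible equilibrium. Then $\Lambda=\Lambda_{qc}$ on every network if and only if $J_0-\kappa DH$ has real eigenvalues for every $0\le\kappa\le\gamma$.*

*Proof.* If $\Lambda=\Lambda_{qc}$ on every network, Theorem 2 and Lemma 6 give a constant invariant cone. By the Lie product formula, it is preserved by $e^{tJ}$ for every convex combination $J$ of $J_0,J_1$. If $J$ had non-real eigenvalues, some $e^{tJ}$ would be a negative multiple of $I$, which is impossible.

For the converse, note that the quadratic form $\det[x,Jx]$ is definite exactly when $J$ has non-real eigenvalues. Put $q_r(x)=\det[x,J_rx]$. By Yuan's lemma [11], if the maximum of two quadratic forms is positive away from zero, then some convex combination of them is positive definite. Hence there are nonzero $x,y$ with $q_0(x),q_1(x)\ge0$ and $q_0(y),q_1(y)\le0$.

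These vectors are not parallel, since they would then be common eigenvectors. Choose their signs so that $\det[x,y]>0$. On the boundary of the sector spanned by $x$ and $y$, neither vector field points outward. The sector is therefore an invariant cone. ∎

**Corollary 2.** *Let $\Gamma=I$ and $H(x_1,x_2)=(0,x_2)$, and let the target be a hyperbolic attracting planar limit cycle. For every sufficiently large $\gamma$, some network has $\Lambda_q<\Lambda$.*

*Proof.* Take $u=\dot x^*$. Each component of $u$ takes both signs. Also $v_1\not\equiv0$, since otherwise $v_2u_2\equiv1$. Choose $a<b$ with $v_1(b)u_1(a)<0$.

The solution of $\dot\xi=J_1\xi$ with $\xi(a)=u(a)$ is bounded on $[a,b]$ uniformly in $\gamma$, and its second component is $O(e^{-\gamma(t-a)}+\gamma^{-1})$. Therefore
$$\lim_{\gamma\to\infty}f([a,b])=v_1(b)u_1(a)\exp\int_a^b(J_0)_{11}\,dt<0 .$$
Theorem 1 applies. ∎

### B. Symmetric Jacobians

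**Theorem 4.** *Let the target be an equilibrium, with $J_0$ and $DH$ symmetric and $\Gamma$ symmetric positive definite. If $m\le2$ or $\operatorname{rank}DH=1$, every network with a stable qc block is stable. This can fail for $m=3$, $\Gamma=I$ and a positive semidefinite $DH$ of rank two.*

*Proof.* Each block has a symmetric Jacobian, so it is stable exactly when that Jacobian is negative definite. Congruence by $I\otimes\Gamma^{-1/2}$ reduces the first claim to $\Gamma=I$.

There is an orthonormal basis in which $DH$ is diagonal and $J_0$ is tridiagonal. For $m\le2$, take an eigenbasis of $DH$. For rank one, tridiagonalize $J_0$ starting from the range of $DH$. After changing signs of basis vectors, the off-diagonal entries are nonnegative. The nonnegative orthant is then invariant, and Lemma 1 applies.

For the counterexample, put $u=(1,3,4)^{\mathsf T}/\sqrt{26}$ and $w=(1,1,-1)^{\mathsf T}/\sqrt3$, which are orthonormal, and take
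$$J_0=\delta uu^{\mathsf T}-\delta^{-1}ww^{\mathsf T},\qquad DH=\operatorname{diag}(0,1,\beta^2).$$
The target is simple, with $\Lambda_0=\delta>0$. Let $S$ consist of a pulse of length $1/(\beta\gamma)$ followed, after a gap of length 1, by a pulse of length $\beta/\gamma$. As $\gamma\to\infty$,
$$f(S)\to e^{-\delta}u^{\mathsf T}e^{-\beta DH}e^{J_0}e^{-DH/\beta}u.$$
As $\beta\to\infty$ and $\delta\to0$, this tends to
$$u^{\mathsf T}\operatorname{diag}(1,0,0)\,(I-ww^{\mathsf T})\operatorname{diag}(1,1,0)\,u=-\tfrac1{78}.$$
Fix $\delta$ small and $\beta$ large. Since $(J_0)_{11}<0$, we have $\Lambda_1<0$ for large $\gamma$. Theorem 1 gives a network with $\Lambda_q<0<\Lambda$. ∎

**Remark 2.** The change between dimensions two and three parallels the behavior of words in two positive definite matrices found by Johnson and Hillar [12], which suggested this example.

### C. Unequal coupling and Rössler nodes

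For general $\Gamma$, rings give an obstruction when the master stability function crosses zero through a complex pair.

**Theorem 5.** *Let the target be an equilibrium with $\Lambda_1<0$. Suppose that, for some $k_0>0$, the matrix $J_0-k_0\Gamma$ has simple eigenvalues $\pm i\omega\ne0$ and all its other eigenvalues have negative real part. Let $u,v$ be right and left eigenvectors for $i\omega$, with $v^{\mathsf T}u=1$, and assume that $\chi=v^{\mathsf T}\Gamma u$ has positive real part. If*
$$h(k)=\chi^{-1}v^{\mathsf T}\Gamma(i\omega I+k\Gamma-J_1)^{-1}\Gamma u$$
*is non-real for some real $k$, then for every sufficiently small $\sigma$ some network has $\Lambda_q<0<\Lambda$.*

*Proof.* Since $h$ is rational, we can choose a small $k>0$ such that $h(k)$ is non-real and $J_1-k\Gamma$ is stable. Choose $j\ge2$ with $\operatorname{Re}(\chi h(k)^j)<0$.

Form a ring whose nodes $1,\dots,2j-1$ alternate between $j$ pinned nodes with leak $k$ and $j-1$ non-pinned nodes with leak $k_0+\eta$. The latter are stable for small $\eta>0$, and
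$$\eta\,\big(i\omega I+(k_0+\eta)\Gamma-J_0\big)^{-1}\to uv^{\mathsf T}/\chi\qquad(\eta\to0).$$
Hence $\alpha=\alpha'$ and $\eta^{j-1}\alpha\to\chi h(k)^j$. The ring is negative for small $\eta$, so Lemma 4(b) applies. ∎

We apply this to the node model and coupling types of the large-network experiments in Ref. [5]:
$$F=\big(-y-z,\;x+0.1y,\;0.1+(x-15)z\big),\qquad\Gamma=\operatorname{diag}(1,1,0),\qquad H=(0,y,0).$$

**Corollary 3.** *For these nodes, let the target be the equilibrium nearest the origin. For every $\gamma\ge0.1$ and every sufficiently small $\sigma$, some network has $\Lambda_q<0<\Lambda$.*

*Proof.* At this equilibrium $0<z^*<0.007$. With $d=15-0.1z^*$,
$$J_0=\begin{pmatrix}0&-1&-1\\1&0.1&0\\z^*&0&-d\end{pmatrix}.$$
Put $g=\gamma-0.1\ge0$. The characteristic polynomial of $J_1$ is
$$s^3+(d+g)s^2+(1+z^*+gd)s+d+gz^*,$$
so $\Lambda_1<0$ by the Routh–Hurwitz test.

Let $\rho(s)=z^*/(s+d)$. Solutions of $(s+k-0.1)(s+k+\rho(s))+1=0$ are eigenvalues of $J_0-k\Gamma$. One branch of this equation is
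$$s=-k+\tfrac12\big(0.1-\rho(s)\big)+i\sqrt{1-\tfrac14\big(0.1+\rho(s)\big)^2}.$$
On the disc $|s-i|\le\frac12$, both $|\rho|$ and $|\rho'|$ are below $10^{-3}$. For $0\le k\le0.1$, the right side is thus a contraction of the disc with constant below $10^{-3}$. Its fixed point satisfies
$$|\operatorname{Re}s(k)-(0.05-k)|<0.01,\qquad|s'(k)+1|<0.01.$$
So $s(k_0)=i\omega\ne0$ for some $k_0>0$, and $\chi=-s'(k_0)$ has positive real part. The third eigenvalue equals the trace, which is negative.

It remains to check $h$. Put $X=(i\omega I+k\Gamma-J_0)^{-1}$ and $\eta=k-k_0$. Since $X\Gamma u=u/\eta$ and $v^{\mathsf T}\Gamma X=v^{\mathsf T}/\eta$, the Sherman–Morrison formula gives
$$
h(k)=\frac1\eta-\frac{\gamma u_2v_2}{\chi\eta^2(1+\gamma X_{22})},\qquad
\frac1{X_{22}}=i\omega+k-0.1+\frac1{i\omega+k+\rho(i\omega)}.
$$
The eigenvector equations show that $u_2v_2\ne0$. Suppose that $h(k)$ were real for all large $k$. Since $X_{22}\to0$, the constant $u_2v_2/\chi$ would be real, and then so would $X_{22}$. But $\operatorname{Im}(1/X_{22})\to\omega\ne0$. Theorem 5 therefore applies. ∎

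## VII. Conclusion

For equal coupling in all variables and simple, irreducible targets, the qc block carries the MLE on every network exactly when pinned and non-pinned nodes share an invariant cone field. Without such a field, the redundant blocks cannot in general be omitted from the stability analysis.

These results concern guarantees over all networks. They do not contradict the experiments of Ref. [5], since our counterexamples may be large, weakly coupled and heavily pinned. For general $\Gamma$ we have only the partial results of Theorems 4 and 5. We have not proved a converse for a single chaotic trajectory or for nonhyperbolic attractors.
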